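\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\nn{\mathrm{n}}
\def\GN{\Gamma_{\mathrm N}}
\def\GD{\Gamma_{\mathrm D}}
\def\GR{\Gamma_{\mathrm R}}
\def\wto{\rightharpoonup}
\def\eps{\varepsilon}

\title{Semismoothness of the solution map of the Tresca friction problem in the linear elastic model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the displacement of an anisotropic elastic body with Tresca friction is a semismooth function, in the energy norm, of the loads and of the friction threshold. No assumption is made on the solution, and in dimension two the threshold may be any square integrable function bounded away from zero. Along a $C^1$ path of admissible data, the solution has one-sided derivatives everywhere, and these are one-sided continuous. Outside a countable set of parameters they coincide and solve the tangential Signorini problem of Bourdin, Caubet and Jacob de Cordemoy. Counterexamples show that exceptional parameters occur for smooth data, and that differentiability can fail for nonadmissible data. As an application, a Newton method for a planar optimal control problem converges superlinearly in function space.
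\end{abstract}

\section{Introduction}

\paragraph{General context and motivation}
The equilibrium of an elastic body with Tresca friction is described by a variational inequality of the second kind. Its solution depends on the data in a Lipschitz but nonsmooth way. Optimality conditions require directional derivatives of this dependence. Newton methods require more: the linearization at a \emph{nearby} point must also be accurate to first order. The two properties together are called \emph{semismoothness}.

Directional derivatives were studied by Soko\l owski~\cite{S} through duality and Mignot's theory~\cite{M}. Christof and Wachsmuth~\cite{CW1} showed that the polyhedricity needed in that approach fails in general. Primal approaches use twice epi-differentiability~\cite{AB,BCJ,BCJ2,C}. Semismoothness in function space is known for scalar obstacle problems, where it rests on the pointwise convexity of the unilateral solution map~\cite{CW2,CW3}. That order structure is not available for the elasticity system. For Newton methods for inequalities of the second kind in finite dimension, see~\cite{GOV}.

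\paragraph{Objective and methodology}
For $d\in\{2,3\}$ and data $p=(f,h,g)$, let $u(p)$ solve
\begin{equation}\tag{TP}\label{TP}
\left\{\begin{array}{rl}
-\operatorname{div}(Ae(u))=f&\text{in }\Omega\subset\R^d,\\
u=0&\text{on }\GD,\\
\sigma_\nn(u)=h,\quad|\sigma_\tau(u)|\le g,\quad u_\tau\cdot\sigma_\tau(u)+g|u_\tau|=0&\text{on }\GN.
\end{array}\right.
\end{equation}
Our starting point is Theorem~2.25 of Bourdin, Caubet and Jacob de Cordemoy~\cite{BCJ}. It states that $u_t=u(p_t)$ is differentiable at $t=0^+$, and that the derivative solves a tangential Signorini problem. Two of its hypotheses concern the unknown solution:
\begin{itemize}
\item[(H1)] $g_0/|u_{0\tau}|$ belongs to $L^4$ of the slip set;
\item[(H2)] the friction functional is twice epi-differentiable at $u_0$, and its second epi-derivative is the integral of the pointwise ones.
\end{itemize}
The validity of (H2) is left open in~\cite[Remark~2.26]{BCJ}. We replace both hypotheses by conditions on the data, and we strengthen the conclusion to semismoothness.

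The main tool is the shear stress truncated at a lower bound of $g$. We show that it is locally bounded in $H^{1/2}$, uniformly in the data, even when the stress itself jumps. It can therefore be used to split displacements into forward and backward slips. This splitting takes the place of the lattice structure of scalar problems.

\paragraph{Main result}
Suppose that the boundary and $A$ are piecewise smooth along $\GN$, that $g\ge m>0$, and that $h$ is piecewise $H^{1/2}$. If $d=3$, suppose also that $g$ is piecewise $W^{1,4/3}$. For data satisfying these conditions uniformly, Theorem~\ref{main} gives
\[
u(p+q)-u(p)=u'(p;q)+o(\|q\|_{L^2})=G(p+q)q+o(\|q\|_{L^2})\qquad\text{in }H^1.
\]
Here $u'(p;q)$ solves a tangential Signorini problem whose sign condition holds quasi-everywhere, and $G(p+q)$ is the solution operator of an explicit \emph{linear} problem. Along $C^1$ paths, the formula of~\cite{BCJ} is correct for all but countably many $t$.

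\paragraph{Application to an optimal control problem}
The control problem in~\cite[Section~3]{BCJ} optimizes a threshold that is only bounded and measurable. For $d=2$ such thresholds are admissible. We deduce the local superlinear convergence of a Newton method for this problem, with neither smoothing nor discretization.

\paragraph{Novelty and originality of the present paper}
To our knowledge, semismoothness in function space has not been proved before for~\eqref{TP}, even for smooth data. We also answer the question on (H2) negatively. Proposition~\ref{counter} shows that some conditions on the data are unavoidable: differentiability can fail if $A$ is only measurable, if $g$ is smooth but only positive almost everywhere, or if $h\in H^s$ for all $s<1/2$. In the rough setting of~\cite{BCJ}, Remark~\ref{rough} still removes (H2) and weakens (H1) to $L^1$, for paths differentiable in $L^2$. We do not know whether the Sobolev condition on $g$ is needed when $d=3$.

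The use of a dense set of radial directions in Proposition~\ref{quot} follows Mignot~\cite{M} and Christof~\cite{C}. Our final passage from weak to strong convergence resembles that of~\cite[Theorem~4.4]{CW3}.

\paragraph{Organization of the paper}
Section~\ref{s2} contains the regularity estimate, the sensitivity analysis and the counterexamples. Section~\ref{s3} treats the control problem. Standard tools are stated in Appendix~\ref{app}.

\section{Main result}\label{s2}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain. Its boundary $\Gamma$ is the disjoint union of measurable sets $\GD,\GN$ of positive measure, and almost every point of $\GN$ is interior to $\GN$. The tensor $A$ is bounded, measurable, symmetric and uniformly positive definite on symmetric matrices. With $e(w)$ the symmetric gradient, set
\[
H=\{w\in H^1(\Omega,\R^d): w=0\text{ on }\GD\},\qquad\langle w,z\rangle=\int_\Omega Ae(w):e(z),
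\]
and let $\|\cdot\|$ be the associated norm. The trace is continuous into $L^4(\Gamma)$ and compact into $L^2(\Gamma)$. On $\Gamma$ we write $w=w_\nn\nn+w_\tau$. Integrals without a domain are over $\GN$, and $a^\pm=\max(\pm a,0)$. The data belong to
\[
X=L^2(\Omega,\R^d)\times L^2(\GN)\times L^2(\GN),\qquad X_+=\{(f,h,g)\in X:g>0\text{ a.e.}\}.
\]

\begin{definition}[Admissible data]\label{adm}
A set $\mathcal P\subset X_+$ is \emph{admissible} if there are $m>0$ and a set $\Gamma_*\subset\GN$, open in $\Gamma$, such that:
\begin{itemize}
\item[(i)] $\Sigma=\overline{\GN}\setminus\Gamma_*$ has finite $(d-2)$-dimensional Hausdorff measure;
\item[(ii)] near each point of $\Gamma_*$, the boundary is $C^\infty$ and $A$ is $C^\infty$ up to the boundary;
\item[(iii)] $g\ge m$ for all $(f,h,g)\in\mathcal P$;
\item[(iv)] for each $\chi\in C_c^\infty(\Gamma_*)$, as $(f,h,g)$ ranges over $\mathcal P$, $\chi h$ is bounded in $H^{1/2}(\Gamma)$ and, in the case $d=3$ only, $\chi g$ is bounded in $W^{1,4/3}(\Gamma)$.
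\end{itemize}
\end{definition}

The set $\Sigma$ may contain corners, edges, and jumps of $A$, $h$ or $g$. There is no condition on $f$, so we may assume that $\mathcal P$ is stable under changes of $f$.

\subsection{Two boundary value problems}

\subsubsection{The Tresca friction problem}

For $p=(f,h,g)\in X_+$, the solution $u=u(p)$ is the minimizer over $H$ of
\[
I_p(w)=\tfrac12\|w\|^2+\int g|w_\tau|-\int_\Omega f\cdot w-\int hw_\nn .
\]
Put $v=u_\tau$. Minimality is equivalent to the existence of a tangential field $\lambda$ with $|\lambda|\le1$, $\lambda\cdot v=|v|$ and
\begin{equation}\label{EL}
\langle u,w\rangle+\int g\lambda\cdot w=\int_\Omega f\cdot w+\int hw_\nn\qquad\forall w\in H.
\end{equation}
This equation determines $\lambda=-\sigma_\tau(u)/g$ uniquely. Objects associated with data $\tilde p$ or $p_i$ carry the same accent or index. For $q=(f',h',g')\in X$, define
\[
L_{p,q}(w)=\int_\Omega f'\cdot w+\int h'w_\nn-\int g'\lambda\cdot w .
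\]
The set $\{L_{p,q}:p\in X_+,\ \|q\|_X\le1\}$ is precompact in $H^*$. Subtracting two equations~\eqref{EL} gives
\begin{equation}\label{diff}
\langle\tilde u-u,w\rangle+\int\tilde g(\tilde\lambda-\lambda)\cdot w=L_{p,\tilde p-p}(w).
\end{equation}
Since $(\tilde\lambda-\lambda)\cdot(\tilde v-v)\ge0$, it follows that $\|\tilde u-u\|\le C\|\tilde p-p\|_X$.

\subsubsection{A family of tangential Signorini problems}

Let $\GR=\{v\ne0\}\subset\GN$ be the slip set, and put $w^\perp=w_\tau-(\lambda\cdot w)\lambda$. With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$, set
\[
b_p(w)=\int\frac{g|w^\perp|^2}{|v|},\qquad W_p=\{w\in H:b_p(w)<\infty\}.
\]
By Fatou's lemma, $W_p$ is a Hilbert space for
\[
\langle w,z\rangle_p=\langle w,z\rangle+\int_{\GR}\frac g{|v|}\,w^\perp\cdot z^\perp ,
\]
with norm $\|\cdot\|_p$. Its elements satisfy $w^\perp=0$ outside $\GR$, and hence
\begin{equation}\label{unit}
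|\lambda|=1\quad\text{a.e. on }\{w_\tau\ne0\}.
\end{equation}
A sequence that is bounded in $W_p$ and converges weakly in $H$ also converges weakly in $W_p$. Consider the cones
\begin{align*}
\mathcal K_p&=\{w\in W_p:\lambda\cdot w\ge0\text{ a.e. on }\GN\setminus\GR\},\\
\mathcal L_p&=\{w\in W_p:w_\tau=0\text{ a.e. on }\GN\setminus\GR\},\\
\mathcal R_p&=\{w\in W_p:\lambda\cdot w\ge-c|v|\text{ a.e. on }\GN\text{ for some }c\ge0\},
\end{align*}
and let $\mathcal C_p\subset\mathcal K_p$ be the closure of $\mathcal R_p$ in $W_p$.

\begin{definition}[Linearized problems]
A closed convex cone $\mathcal M\subset W_p$ is \emph{compatible with $p$} if it contains every $w\in H$ such that $|w_\tau|\le c|v|$ for some constant $c$. For $q\in X$, we denote by $z(p,q,\mathcal M)$ the minimizer over $\mathcal M$ of
\[
J_{p,q}(w)=\tfrac12\|w\|_p^2-L_{p,q}(w).
\]
\end{definition}

The cones $\pm\mathcal C_p$, $\pm\mathcal K_p$ and $\mathcal L_p$ are compatible. The minimizer $z\in\mathcal M$ is characterized by
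\begin{equation}\label{cone}
\|z\|_p^2=L_{p,q}(z),\qquad\langle z,w\rangle_p\ge L_{p,q}(w)\quad\forall w\in\mathcal M .
\end{equation}
It is a positively homogeneous, $1$-Lipschitz function of $L_{p,q}\in H^*$. We write
\[
u'(p;q)=z(p,q,\mathcal C_p),\qquad G(p)q=z(p,q,\mathcal L_p).
\]
The operators $G(p):X\to H$ are linear and uniformly bounded. The weak solution of the tangential Signorini problem in~\cite[Theorem~2.25]{BCJ} is $z(p,q,\mathcal K_p)$.

\subsection{Regularity of the truncated shear stress}

In this subsection and the next, $\mathcal P$ is a fixed admissible set. For $p\in\mathcal P$, define
\[
\omega=\frac{g\lambda}{\max(m,g|\lambda|)}.
\]
Thus $m\omega$ is the projection of $-\sigma_\tau(u)$ onto the ball of radius $m$. Since $g\ge m$, we have $\omega=\lambda$ wherever $|\lambda|=1$. By an \emph{extension of $\omega$ from $K$} we mean a field $\hat\omega\in H^1(\Omega,\R^d)$ with $|\hat\omega|\le1$ whose trace equals $\omega$ on $K$.

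\begin{proposition}\label{reg}
Let $K\subset\Gamma_*$ be compact. For $p$ in a bounded subset of $\mathcal P$, the fields $\omega$ have extensions from $K$ that are uniformly bounded in $H^1(\Omega,\R^d)$.
\end{proposition}

\begin{proof}
It suffices to bound $\omega$ in $H^{1/2}$ near each $x_0\in\Gamma_*$. One then uses a partition of unity, lifts the trace, and projects onto the unit ball. All bounds below are uniform in $p$.

Choose a small, smooth, simply connected domain $\Omega'\subset\Omega$ that coincides with $\Omega$ in a ball around $x_0$, with $A$ smooth on $\overline{\Omega'}$. Let $0\le\chi\le1$ be a smooth cutoff with small support in this ball, equal to $1$ near $x_0$. Put $\bar u=\chi u$ and $\gamma=\chi g$. Testing~\eqref{EL} with $\chi w$ and integrating the commutator by parts gives
\begin{equation}\label{loc}
\int_{\Omega'}\big(Ae(\bar u):e(w)+\bar u\cdot w\big)+\int_{\partial\Omega'}\gamma\lambda\cdot w=\int_{\Omega'}\bar f\cdot w+\int_{\partial\Omega'}k\cdot w
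\end{equation}
for all $w\in H^1(\Omega',\R^d)$. Here $\bar f$ is bounded in $L^2$, and $k=\chi h\nn+A\operatorname{sym}(u\otimes\nabla\chi)\nn$ is bounded in $H^{1/2}$.

\smallskip\noindent\emph{Case $d=3$.} We use the classical method of tangential translations (see~\cite{B}). Flatten the boundary, and express vectors in a smooth orthonormal frame whose last vector is $\nn$ on the boundary. Absorb the Jacobians into the data. The volume form remains coercive with smooth coefficients, and still $\lambda\cdot\bar u_\tau=|\bar u_\tau|$.

For a small tangential vector $s$, let $\delta_s\phi=\phi(\cdot+s)-\phi$, and test with $\delta_{-s}\delta_s\bar u$. Since $\delta_s\lambda\cdot\delta_s\bar u_\tau\ge0$, the friction term satisfies
\[
\int_{\R^2}\delta_s(\gamma\lambda)\cdot\delta_s\bar u_\tau\ge-\|\delta_s\gamma\|_{L^{4/3}(\R^2)}\|\delta_s\bar u\|_{L^4(\R^2)}\ge-C|s|\,\|\delta_s\bar u\|_{H^1}.
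\]
The right-hand side of~\eqref{loc} and the terms with differences of coefficients are also $O(|s|\,\|\delta_s\bar u\|_{H^1})$. Thus $\|\delta_s\bar u\|_{H^1}\le C|s|$. The equation and the ellipticity of $A$ then control the second normal derivative. Hence $\bar u$ is bounded in $H^2$, and $\gamma\lambda=k-Ae(\bar u)\nn$ is bounded in $H^{1/2}$. Near $x_0$, the field $\omega$ is a Lipschitz function of $\gamma\lambda$, which gives the claim.

\smallskip\noindent\emph{Case $d=2$.} Now $\gamma$ is only bounded in $L^2$. Let $\tau$ be the unit tangent to the closed curve $\partial\Omega'$, let $s$ be arclength, and set $\Lambda=(1-\partial_s^2)^{1/2}$. Let $\mathcal N$ be the operator of Proposition~\ref{NtD}.

The scalar operator $\phi\mapsto\tau\cdot\mathcal N(\phi\tau)$ is classical of order $-1$. It is symmetric and coercive on $H^{-1/2}$, so its principal symbol is positive. It preserves real functions, so this symbol is also even in the frequency. In one dimension this forces the operator to be $\kappa\Lambda^{-1}$ plus an operator of order $-2$, for some smooth function $\kappa>0$.

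Put $V=\bar u\cdot\tau/\kappa$ and $\sigma=\gamma\lambda\cdot\tau$. Since $\sigma$ is bounded in $L^2$, equation~\eqref{loc} and Proposition~\ref{NtD} give
\begin{equation}\label{scalar}
\Lambda V+\sigma=F,\qquad|\sigma|\le\gamma,\qquad\sigma V=\gamma|V|,
\end{equation}
with $F$ bounded in $H^{1/2}(\partial\Omega')$.

Write $[a]_r=\max(-r,\min(a,r))$. In the energy minimized by $V$, replace $\gamma|\cdot|$ by its Moreau envelope with parameter $\eps$. The new minimizer $V_\eps$ satisfies
\begin{equation}\label{yos}
\Lambda V_\eps+\sigma_\eps=F,\qquad\sigma_\eps=[V_\eps/\eps]_\gamma .
\end{equation}
The two energies differ by at most $\eps\|\gamma\|_{L^2}^2/2$, so $V_\eps\to V$ in $H^{1/2}$. Since $|\sigma_\eps|\le\gamma$, the functions $V_\eps$ are bounded in $H^1$ and $\sigma_\eps\wto\sigma$ in $L^2$.

Let $\zeta=m\chi\le\gamma$ and $\psi_\eps=[\sigma_\eps]_\zeta=[V_\eps/\eps]_\zeta\in H^1$. Almost everywhere, $\psi_\eps'$ equals $V_\eps'/\eps$ or $\pm\zeta'$. Therefore
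\[
\int_{\partial\Omega'}\Lambda V_\eps\,\Lambda\psi_\eps=\int_{\partial\Omega'}(V_\eps'\psi_\eps'+V_\eps\psi_\eps)\ge-\int_{\partial\Omega'}|V_\eps'||\zeta'|\ge-C .
\]
The semigroup $e^{-t\Lambda}$ preserves positivity, by subordination to the heat semigroup. Hence every $0\le\phi\in H^1$ satisfies $\Lambda\phi=\lim_{t\downarrow0}(\phi-e^{-t\Lambda}\phi)/t\le0$ a.e. on $\{\phi=0\}$, as in the proof of Lewy--Stampacchia inequalities. Apply this to $\phi=\zeta\mp\psi_\eps$, which vanishes where $\pm(\sigma_\eps-\psi_\eps)>0$. We obtain
\[
(\sigma_\eps-\psi_\eps)\Lambda\psi_\eps\ge|\sigma_\eps-\psi_\eps|\Lambda\zeta\ge-\gamma|\Lambda\zeta| .
\]
Multiplying~\eqref{yos} by $\Lambda\psi_\eps$ now yields
\[
\|\psi_\eps\|_{H^{1/2}}^2\le\|F\|_{H^{1/2}}\|\psi_\eps\|_{H^{1/2}}+C.
\]
A subsequence of $\psi_\eps$ thus converges strongly in $L^2$. By Lemma~\ref{proj}, its limit is $[\sigma]_\zeta=m\chi\,\omega\cdot\tau$, which is therefore bounded in $H^{1/2}$.
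\end{proof}

\begin{remark}
For $d=2$, equation~\eqref{scalar} shows that $v\in H^1_{\rm loc}(\Gamma_*)\subset C^{0,1/2}_{\rm loc}(\Gamma_*)$. So (H1) fails whenever a slip arc has an endpoint in $\Gamma_*$. Our results allow such transitions.
\end{remark}

\begin{lemma}\label{lsc}
Let $p_i,p\in\mathcal P$ with $p_i\to p$ in $X$.
\begin{itemize}
\item[(i)] $\lambda_i\wto\lambda$ weakly-$*$ in $L^\infty(\GN)$, and $\omega_i\to\omega$ in $L^2(\GN)$.
\item[(ii)] Suppose that $z_i\in W_{p_i}$, $\sup_i\|z_i\|_{p_i}<\infty$ and $z_i\wto z$ in $H$. Then $\lambda_i\cdot z_i\to\lambda\cdot z$ in $L^2(\GN)$ and $b_p(z)\le\liminf b_{p_i}(z_i)$. In particular $z\in W_p$, and $L_{p_i,q_i}(z_i)\to L_{p,q}(z)$ whenever $q_i\wto q$ in $X$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Every weak-$*$ cluster point of $\lambda_i$ satisfies~\eqref{EL}, and so equals $\lambda$. Thus $g_i\lambda_i\wto g\lambda$ in $L^2$. The fields $\omega_i$ are precompact in $L^2(\GN)$, by Proposition~\ref{reg} and because $|\omega_i|\le1$ and $\Sigma$ is null. Lemma~\ref{proj} identifies their limit.

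(ii) By~\eqref{unit}, $\lambda_i|z_{i\tau}|=\omega_i|z_{i\tau}|$. Passing to the weak limit shows that $\lambda=\omega$ wherever $z_\tau\neq0$. Consequently, in $L^2(\GN)$,
\[
\lambda_i\cdot z_i=\omega_i\cdot z_i\to\lambda\cdot z,\qquad z_{i\tau}-(\lambda_i\cdot z_i)\lambda_i=z_{i\tau}-(\omega_i\cdot z_i)\omega_i\to z^\perp .
\]
The function $(a,r)\mapsto|a|^2/r$ is lower semicontinuous on $\R^d\times[0,\infty)$, so Fatou's lemma applies.
\end{proof}

\subsection{Sensitivity analysis of the Tresca friction problem}

To stay away from $\Sigma$, we use \emph{localizations}
\[
Tw=\eta\,w\,(1+|w|^2/k^2)^{-1/2},
\]
where $k>0$ and $\eta\in C^\infty(\R^d,[0,1])$ vanishes near $\Sigma$ (see Lemma~\ref{T}). Given $T$, let $K\subset\Gamma_*$ be a compact neighborhood in $\Gamma$ of $\operatorname{supp}\eta\cap\overline{\GN}$. Let $P$ be a smooth matrix field on $\R^d$ equal to $\mathrm{Id}-\nn\otimes\nn$ on $K$.

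\subsubsection{The cone of the derivative}

\begin{lemma}\label{dens}
Let $w\in W_p$, let $T$ be a localization, and let $\hat\omega$ extend $\omega$ from $K$. Suppose that $\alpha=(\hat\omega\cdot Tw)^-$ is the weak $H^1(\Omega)$ limit of functions $\alpha_i\ge0$ with $\alpha_i\le c_i|v|$ on $K$, for some constants $c_i\ge0$. Then $Tw\in\mathcal C_p$.
\end{lemma}

\begin{proof}
The fields $y_i=Tw+(\alpha-\alpha_i)^+\hat\omega$ converge weakly to $Tw$ in $H$, by Lemma~\ref{Pi}(i). At points of $\GN$ where $\alpha>0$, the vector $\hat\omega=\lambda$ has length one by~\eqref{unit}. Hence $y_i^\perp=(Tw)^\perp$, and $y_i$ is bounded in $W_p$. On $K$ we have
\[
\lambda\cdot y_i\ge-\alpha+(\alpha-\alpha_i)^+\ge-c_i|v|,
\]
while $y_i=0$ on $\GN\setminus K$. So $y_i\in\mathcal R_p$. The claim follows because $\mathcal C_p$ is weakly closed in $W_p$.
\end{proof}

\begin{proposition}\label{qe}
For $p\in\mathcal P$, using quasi-continuous representatives for the $H^{1/2}(\Gamma)$ capacity,
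\[
\mathcal C_p=\{w\in W_p:\omega\cdot w\ge0\text{ quasi-everywhere on }\Gamma_*\cap\{v=0\}\}.
\]
\end{proposition}

\begin{proof}
If $w\in\mathcal R_p$, then $\omega\cdot w+c|v|\ge0$ a.e. on the open set $\Gamma_*$, hence quasi-everywhere. The sign condition passes to the closure, since convergence in $H$ implies quasi-everywhere convergence of a subsequence of traces.

Conversely, let $w$ satisfy the sign condition. For each $T$, the trace of $(\hat\omega\cdot Tw)^-$ vanishes quasi-everywhere on the zero set of the trace of $|Pu|$. Apply Proposition~\ref{mig}, lift the approximating sequence to $\Omega$, and take positive parts. Lemma~\ref{dens} gives $Tw\in\mathcal C_p$, and Lemma~\ref{T} gives $w\in\mathcal C_p$.
\end{proof}

\subsubsection{Convergence of difference quotients}

Let $p\in\mathcal P$ and $p_i=p+t_iq_i\in X_+$, where $t_i\to0^+$ and $q_i=(f_i',h_i',g_i')\wto q$ in $X$. Expanding $I_{p_i}(u+t_iy)$ by means of~\eqref{EL} shows that $w_i=(u_i-u)/t_i$ minimizes
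\begin{equation}\label{Ji}
J_i(y)=\tfrac12\|y\|^2-L_{p,q_i}(y)+\int g_id_i(y),\qquad
d_i(y)=\frac{|v+t_iy_\tau|-|v|-t_i\lambda\cdot y}{t_i^2}\ge0 .
\end{equation}

\begin{proposition}\label{quot}
The quotients $w_i$ converge in $H$ to $w=u'(p;q)$, and
\begin{equation}\label{energy}
\limsup\int g_id_i(w_i)\le\tfrac12b_p(w).
\end{equation}
\end{proposition}

\begin{proof}
It suffices to prove this along a subsequence of any given subsequence. We may assume that $w_i\wto\bar w$ in $H$, and that $w_i\to\bar w$ and $g_i\to g$ a.e. on $\GN$. Write $J=J_{p,q}$, and note that $L_{p,q_i}\to L_{p,q}$ in $H^*$.

\emph{Step 1: lower bound.} On $\GR$, Taylor's formula gives $d_i(w_i)\to|\bar w^\perp|^2/(2|v|)$. Outside $\GR$, we have $d_i(w_i)\to\infty$ wherever $|\bar w_\tau|>\lambda\cdot\bar w$. Since $J_i(w_i)\le J_i(0)=0$, Fatou's lemma gives $\bar w\in\mathcal K_p$ and $J(\bar w)\le\liminf J_i(w_i)$.

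\emph{Step 2: upper bound.} Let $y\in\mathcal R_p$, with constant $c$. Outside $\GR$ we have $d_i(y)=0$. On $\GR$, apply $\sqrt{a^2+b^2}-a\le b^2/(2a)$ with $a=|v|+t_i\lambda\cdot y$. For large $i$ this gives
\[
d_i(y)\le\frac{|y^\perp|^2}{2(1-ct_i)|v|}.
\]
Thus $\int gd_i(y)\to\frac12b_p(y)$. Moreover $t_id_i(y)$ is dominated by $2|y|$ and tends to $0$ a.e., so $\int g_i't_id_i(y)\to0$. Hence $J_i(y)\to J(y)$.

By strong convexity, $J_i(w_i)+\frac12\|w_i-y\|^2\le J_i(y)$. Letting $i\to\infty$, and then $y\to w$ in $W_p$, we obtain
\[
\limsup\big(J_i(w_i)+\tfrac12\|w_i-w\|^2\big)\le J(w).
\]
If $\bar w\in\mathcal C_p$, then $J(w)\le J(\bar w)\le\liminf J_i(w_i)$, and both assertions follow. It remains to prove that $\bar w\in\mathcal C_p$.

\emph{Step 3: the case $p_i\in\mathcal P$.} Fix a localization $T$. By Proposition~\ref{reg} and Lemma~\ref{lsc}(i), along a subsequence, extensions $\hat\omega_i$ converge weakly in $H^1$ to an extension $\hat\omega$ of $\omega$. Therefore
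\[
\alpha_i=(\hat\omega_i\cdot Tw_i)^-\wto(\hat\omega\cdot T\bar w)^-\quad\text{in }H^1(\Omega).
\]
Since $t_i\,\omega_i\cdot w_i=|v_i|-\omega_i\cdot v\ge-|v|$, we have $\alpha_i\le|v|/t_i$ on $K$. Lemma~\ref{dens} gives $T\bar w\in\mathcal C_p$, and so $\bar w\in\mathcal C_p$. This proves the proposition when $p_i\in\mathcal P$.

\emph{Step 4: the general case.} Along a subsequence, $L_{p_i,q_i}\to L$ in $H^*$. Equation~\eqref{EL} shows that $u_i$ also solves the friction problem with threshold $g$ and with the load of $p$ increased by $t_iL_{p_i,q_i}$.

For $\varphi\in L^2(\Omega,\R^d)$, let $w_i^\varphi$ be the difference quotients for the data $(f+t_i\varphi,h,g)\in\mathcal P$. Monotonicity gives $\|w_i-w_i^\varphi\|\le\|L_{p_i,q_i}-\varphi\|_{H^*}$. By Step~3, $w_i^\varphi$ converges to some $w^\varphi\in\mathcal C_p$, and
\[
\|\bar w-w^\varphi\|\le\|L-\varphi\|_{H^*},\qquad\|w^\varphi\|_p\le\|\varphi\|_{H^*}.
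\]
Since $L^2(\Omega,\R^d)$ is dense in $H^*$, we can let $\varphi\to L$ and conclude that $\bar w\in\mathcal C_p$.
\end{proof}

\begin{remark}\label{rough}
Steps 1 and 2 do not use admissibility. Suppose only that $p\in X_+$ and $g/|v|\in L^1(\GR)$. On $\GR$ we always have $d_i(y)\le|y|^2/(2|v|)$. So Step~2 applies to all bounded $y\in\mathcal K_p$, and these are dense in $\mathcal K_p$ by truncation. Hence $w_i\to z(p,q,\mathcal K_p)$.

The conclusion of~\cite[Theorem~2.25]{BCJ} therefore holds without (H2), and with $L^1$ in (H1), provided the quotients $(g_t-g_0)/t$ are bounded in $L^2$. Indeed, their pointwise convergence then implies weak convergence.
\end{remark}

\subsubsection{Linearized problems at nearby data}

The next result is the main step. The cones $\mathcal M_i$ need not converge, and the weights $g_i/|v_i|$ need not be integrable.

\begin{proposition}\label{near}
Let $p$ and $p_i=p+t_iq_i$ belong to $\mathcal P$, with $t_i\to0^+$. Suppose that $q_i\wto q$ and $\tilde q_i\wto q$ in $X$. For any cones $\mathcal M_i$ compatible with $p_i$,
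\[
z_i=z(p_i,\tilde q_i,\mathcal M_i)\longrightarrow u'(p;q)\quad\text{in }H .
\]
\end{proposition}

\begin{proof}
Let $w_i\to w=u'(p;q)$ be as in Proposition~\ref{quot}. By~\eqref{cone}, $\|z_i\|_{p_i}$ is bounded. Passing to a subsequence, assume that $z_i\wto z$ in $H$, and that $w_i\to w$ and $g_i\to g$ a.e. on $\GN$. Write $y^{\perp_i}=y_\tau-(\lambda_i\cdot y)\lambda_i$.

\emph{Step 1: strong convergence of the weighted multipliers.} Set
\[
U_i=(g_i|v_i|)^{1/2}\,\frac{\lambda_i-\lambda}{t_i},\qquad
U=\Big(\frac g{|v|}\Big)^{1/2}w^\perp\text{ on }\GR,\qquad U=0\text{ elsewhere}.
\]
Differentiating $a\mapsto a/|a|$ shows that $U_i\to U$ a.e. on $\GR$. Where $v_i\ne0$, we have $|\lambda_i-\lambda|^2\le2(1-\lambda\cdot\lambda_i)$. Hence
\[
|U_i|^2\le2g_i(|v_i|-\lambda\cdot v_i)/t_i^2=2g_id_i(w_i).
\]
By~\eqref{energy}, $\limsup\|U_i\|_{L^2(\GN)}\le\|U\|_{L^2(\GR)}$. Together with the resulting weak convergence in $L^2(\GR)$, this gives
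\begin{equation}\label{U}
U_i\to U\quad\text{in }L^2(\GN).
\end{equation}

\emph{Step 2: the residual vanishes at $z$.} Define $\varrho(y)=L_{p,q}(y)-\langle w,y\rangle_p$ on $W_p$. By~\eqref{cone}, $\varrho(w)=0$ and $\varrho\le0$ on $\mathcal C_p$. We claim that $\varrho(z)=0$.

First consider any sequence $y_i\wto y$ in $H$ with $\|y_i\|_{p_i}$ bounded and $\lambda_i\cdot y_i\ge0$ on $\GN$. Lemma~\ref{lsc} gives $y\in W_p$ and $\lambda\cdot y\ge0$. So $y\in\mathcal R_p$, and $\varrho(y)\le0$. On the other hand, by~\eqref{unit},
\[
(\lambda_i-\lambda)\cdot y_i=(\lambda_i\cdot y_i)(1-\lambda\cdot\lambda_i)+(\lambda_i-\lambda)\cdot y_i^{\perp_i}\ge(\lambda_i-\lambda)\cdot y_i^{\perp_i}.
\]
Recall that $y_i^{\perp_i}=0$ where $v_i=0$. Put $Y_i=0$ there, and $Y_i=(g_i/|v_i|)^{1/2}y_i^{\perp_i}$ elsewhere. Equation~\eqref{diff} gives
\[
L_{p,q_i}(y_i)\ge\langle w_i,y_i\rangle+\int U_i\cdot Y_i .
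\]
The fields $Y_i$ are bounded in $L^2(\GN)$ and converge a.e. on $\GR$, along a subsequence, to $(g/|v|)^{1/2}y^\perp$. By~\eqref{U} we can pass to the limit, and we get $\varrho(y)\ge0$. Thus $\varrho(y)=0$.

Now fix a localization $T$ and extensions $\hat\omega_i$ from Proposition~\ref{reg}. Write $Tz_i=y_i^1-y_i^2$, where
\[
y_i^2=(\hat\omega_i\cdot Tz_i)^-\hat\omega_i,\qquad y_i^1=Tz_i+y_i^2 .
\]
Both sequences are bounded in $H$. By~\eqref{unit}, on $\GN$ we have
\[
(y_i^2)^{\perp_i}=0,\qquad\lambda_i\cdot y_i^1=(\lambda_i\cdot Tz_i)^+,\qquad\lambda_i\cdot y_i^2=(\lambda_i\cdot Tz_i)^-.
\]
The preceding argument applies to weakly convergent subsequences of both, so $\varrho(Tz)=0$. Since $z\in W_p$ by Lemma~\ref{lsc}, Lemma~\ref{T} gives $\varrho(z)=0$. Consequently
\begin{equation}\label{pyth}
J_{p,q}(z)=J_{p,q}(w)+\tfrac12\|z-w\|_p^2 .
\end{equation}

\emph{Step 3: a competitor in every compatible cone.} Since $w\in\mathcal C_p$, there are $\hat w_i\in\mathcal R_p$ with $\hat w_i\to w$ in $H$ and $\lambda\cdot\hat w_i\ge-|v|/(4t_i)$. To obtain them, start an approximating sequence with $0$ and repeat each term often enough. On $B_i=\{|v_i|<|v|/2\}$ we have
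\[
\lambda\cdot w_i\le-\frac{|v|}{2t_i},\qquad\text{and hence}\qquad|w_{i\tau}|\le\frac{3|v|}{2t_i}\le6|w_i-\hat w_i|.
\]
Put $r_i=6|w_i-\hat w_i|$, which tends to $0$ in $H^1(\Omega)$. Let $\Pi(a,r)$ be the projection of $a\in\R^d$ onto the ball of radius $r$. For a fixed localization $T$, set
\[
y_i=Tw_i-\Pi(PTw_i,r_i).
\]
By Lemmas~\ref{T} and~\ref{Pi}(ii), $y_i\to Tw$ strongly in $H$. On $\GN$ we have $y_{i\tau}=\theta_iw_{i\tau}$, with $0\le\theta_i\le1$ and $\theta_i=0$ on $B_i$. Outside $B_i$ we have $|w_{i\tau}|\le3|v_i|/t_i$. Thus $|y_{i\tau}|\le3|v_i|/t_i$, and $y_i\in\mathcal M_i$.

Where $v_i\neq0$, we have $t_iw_i^{\perp_i}=|v|(\lambda_i-\lambda)^{\perp_i}$. Therefore
\[
b_{p_i}(y_i)\le\int_{\GR\setminus B_i}\frac{|v|^2}{|v_i|^2}\,|U_i|^2\longrightarrow b_p(w),
\]
by~\eqref{U} and because the ratio is at most $4$ and tends to $1$ a.e. Using minimality and Lemma~\ref{lsc}(ii), we obtain
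\[
\limsup J_{p_i,\tilde q_i}(z_i)\le\tfrac12\|Tw\|^2+\tfrac12b_p(w)-L_{p,q}(Tw).
\]
Letting $Tw\to w$ gives $\limsup J_{p_i,\tilde q_i}(z_i)\le J_{p,q}(w)$.

\emph{Step 4: conclusion.} Lemma~\ref{lsc}(ii) gives $J_{p,q}(z)\le\liminf J_{p_i,\tilde q_i}(z_i)$. With Step~3 and~\eqref{pyth}, this implies $z=w$ and
\[
\|z_i\|^2+b_{p_i}(z_i)\to\|w\|^2+b_p(w).
\]
Each of the two terms is lower semicontinuous along the sequence, so $\|z_i\|\to\|w\|$. Hence $z_i\to w$ strongly in $H$.
\end{proof}

\subsubsection{Semismoothness of the solution map}

\begin{theorem}\label{main}
Let $\mathcal P$ be admissible and let $p\in\mathcal P$.
\begin{itemize}
\item[(i)] As $\tilde p\to p$ in $X$ with $\tilde p\in X_+$,
\[
\|u(\tilde p)-u(p)-u'(p;\tilde p-p)\|=o(\|\tilde p-p\|_X).
\]
\item[(ii)] As $\tilde p\to p$ in $X$ with $\tilde p\in\mathcal P$,
\[
\sup_{\mathcal M}\|u(\tilde p)-u(p)-z(\tilde p,\tilde p-p,\mathcal M)\|=o(\|\tilde p-p\|_X),
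\]
where $\mathcal M$ ranges over the cones compatible with $\tilde p$. In particular, $G$ is a Newton derivative of $u$ on $\mathcal P$.
\item[(iii)] Let $t\in\R_+\mapsto p_t\in\mathcal P$ be of class $C^1$ into $X$. Then $u_t=u(p_t)$ has the one-sided derivatives
\[
u'_{t+}=z(p_t,\dot p_t,\mathcal C_{p_t})\quad(t\ge0),\qquad u'_{t-}=z(p_t,\dot p_t,-\mathcal C_{p_t})\quad(t>0)
\]
in $H$. Both $u'_{s+}$ and $u'_{s-}$ tend to $u'_{t+}$ as $s\downarrow t$, and to $u'_{t-}$ as $s\uparrow t$. For every $t$ outside a countable set,
\[
u'_{t+}=u'_{t-}=z(p_t,\dot p_t,\mathcal K_{p_t})=G(p_t)\dot p_t .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that (i) or (ii) fails along a sequence $p_i=p+t_iq_i$ with $\|q_i\|_X=1$, and, for (ii), with cones $\mathcal M_i$. We may assume that $q_i\wto q$. Then $u'(p;q_i)\to u'(p;q)$, because $L_{p,q_i}\to L_{p,q}$ in $H^*$. By Proposition~\ref{quot}, $(u_i-u)/t_i$ has the same limit. In case (ii), so does $z(p_i,q_i,\mathcal M_i)$, by Proposition~\ref{near}. Positive homogeneity gives a contradiction.

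The formulas for $u'_{t\pm}$ follow from (i) and the identity $z(p,-q,-\mathcal M)=-z(p,q,\mathcal M)$. Apply Proposition~\ref{near} at $p_t$, with the directions $(p_s-p_t)/|s-t|$ and $\pm\dot p_s$. For any compatible cones $\mathcal M_s$, it gives
\[
z(p_s,\dot p_s,\mathcal M_s)\to u'_{t\pm}\qquad\text{as }s\to t^\pm .
\]
This proves the continuity assertions.

Let $\delta(s)$ be the diameter in $H$ of the set of all $z(p_s,\dot p_s,\mathcal M)$ with $\mathcal M$ compatible. We have shown that, for every $t$, $\delta(s)\to0$ as $s\to t$ with $s\neq t$. So each set $\{\delta>1/j\}$ is locally finite, and $\{\delta>0\}$ is countable.
\end{proof}

\subsection{Counterexamples}

Let $\Omega\subset\{x_2>0\}\subset\R^2$ be a smooth, bounded, doubly connected domain. Take $\GD$ to be the inner boundary curve and $\GN$ the outer one. Assume that $\GN$ contains $[-2,3]\times\{0\}$, where $\tau=e_1$ and $\nn=-e_2$.

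\begin{proposition}\label{counter}
There is a smooth direction $q=(f^*,0,0)$ with the following properties.
\begin{itemize}
\item[(i)] For $A=\mathrm{Id}$, $g=1$, $h=0$ and some smooth $f$, we have $u'(p;q)\ne z(p,q,\mathcal K_p)$.
\item[(ii)] In each of the following classes, with $f$ smooth, there are data for which $t\mapsto u(p+tq)\in H$ is not differentiable at $0^+$:
\begin{itemize}
\item[(a)] $A=\mathrm{Id}$, $h=0$, and $g$ smooth and positive a.e.;
\item[(b)] $A=\mathrm{Id}$, $g=1$, and $h\in H^s(\GN)$ for every $s<1/2$;
\item[(c)] $g=1$, $h$ smooth, and $A$ measurable with $\frac12\mathrm{Id}\le A\le\frac32\mathrm{Id}$.
\end{itemize}
\end{itemize}
\end{proposition}

\begin{remark}
Twice epi-differentiability implies directional differentiability of the proximal map, whose derivative is the proximal map of the second epi-derivative~\cite[Theorem~4.15]{AB}. So the integral formula in (H2) fails in case (i), and twice epi-differentiability itself fails in case (ii). The use of a null set of positive capacity in (i) comes from~\cite{CW1}.
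\end{remark}

\begin{proof}[Proof of Proposition~\ref{counter}]
We identify tangential fields with their components along $\tau$. Any smooth values of $u$ and $e(u)\nn$ on $\GN$ are attained by a smooth field vanishing near $\GD$, since they determine $\partial_\nn u$.

Choose such a field $w^*$ with $w^*=-\tau$ and $e(w^*)\nn=0$ on $\GN$, and with $w^*=-e_1$ on a thin rectangle $Q=(-1,2)\times[0,\delta)$ away from $\GD$. Put $f^*=-\operatorname{div}e(w^*)$. We will always have $A=\mathrm{Id}$ outside $Q$, so that $L_{p,q}=\langle w^*,\cdot\rangle$.

\emph{Step 1: a Cantor set.} Let $\ell_j=4^{-j^2}$ and $Z_0=[0,1]$. Obtain $Z_{j+1}$ by keeping, in each interval of $Z_j$, the two end subintervals of length $\ell_{j+1}$. The set $Z=\bigcap_jZ_j$ is null. Let $E_j$ be the union of the open middle thirds of the intervals of $Z_j$. The sets $E_j$ have disjoint closures.

Let $\mu_j$ be the uniform probability density on the closed middle ninths of the intervals of $Z_j$. Sorting pairs of points by their last common interval gives
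\[
\iint\log\frac1{|x-y|}\,\mu_j(x)\mu_j(y)\,dx\,dy\le C\sum_{k\le j}2^{-k}\Big(1+\log\frac1{\ell_k}\Big)\le C .
\]
Thus $\mu_j$ is bounded in $H^{-1/2}$, and the functionals $\mu_j(w)=\int\mu_jw_\tau$ are bounded in $H^*$. Note that $\mu_j(w^*)=-1$.

\emph{Step 2: proof of (i).} Choose a smooth $v\ge0$ on $\GN$ with zero set $Z$. Choose a smooth $u$ with $u=v\tau$ and $e(u)\nn=-\tau$ on $\GN$. It solves~\eqref{TP} with $f=-\operatorname{div}e(u)$ and $\lambda=1$. Here $\mathcal K_p=H$ and $b_p=0$, so $z(p,q,\mathcal K_p)=w^*$.

Let $\mu$ be a weak cluster point of $(\mu_j)$ in $H^*$. Since $\sup_{E_j}v\to0$, we have $\mu\ge0$ on $\mathcal R_p$, and hence on $\mathcal C_p$. But $\mu(w^*)=-1$, so $w^*\notin\mathcal C_p$.

\emph{Step 3: a slip profile that prevents differentiability.} In cases (b) and (c), take $g=1$. In case (a), take a smooth $0\le g\le1$ that vanishes exactly, and to infinite order, on the closed null set $Z\cup\bigcup_j\partial E_j$. In all cases $g\ge c_j\mu_j$ for some $c_j\in(0,1]$.

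Starting from $j_1=1$, make the following choices for $i=1,2,\dots$ in turn.
\begin{itemize}
\item Put $s_i=c_{j_i}/i$. Choose a smooth $\phi_i\geq0$, positive exactly on $E_{j_i}$, with $\phi_i\le s_i/i$ and $\|\phi_i\|_{C^i}\le2^{-i}$.
\item Points have zero capacity. So we can choose a smooth $0\le\eta_i\le1$, vanishing near the finitely many endpoints of $E_{j_1},\dots,E_{j_i}$, with $\|(1-\eta_i)w^*\|_{H^1}\le1/i$.
\item Choose $0<t_i\le1/i$ such that $t_i\eta_i\le\phi_k$ on $E_{j_k}$ for all $k\le i$.
\item Choose $j_{i+1}>j_i$ with $|Z_{j_{i+1}}|\le t_i/i$.
\end{itemize}
Set $v=\sum_i\phi_i\in C^\infty(\GN)$, $E=\bigcup_iE_{j_i}$ and $\lambda=2\cdot\mathbf 1_E-1$.

Suppose for now that $v$ and $\lambda$ come from a solution $u(p)$. By~\eqref{Ji}, the quotient $w^t=(u(p+tq)-u(p))/t$ minimizes $\frac12\|w-w^*\|^2+D_t(w)$, where
\[
D_t(w)=\frac2{t^2}\int_Eg\,(v+tw_\tau)^-+\frac2t\int_{\GN\setminus E}g\,w_\tau^+ .
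\]
By construction, $D_{t_i}(\eta_iw^*)\le2|Z_{j_{i+1}}|/t_i\le2/i$. Hence $w^{t_i}\to w^*$.

On the other hand, $D_t(w^t)\le\frac12\|w^*\|^2$ and $tw^t_\tau\ge-v-(v+tw_\tau^t)^-$. Therefore
\[
\mu_{j_i}(w^{s_i})\ge-\frac{\max\phi_i}{s_i}-\frac{Cs_i}{c_{j_i}}\ge-\frac{1+C}i .
\]
Since $(\mu_j)$ is bounded in $H^*$ and $\mu_j(w^*)=-1$, the sequence $w^{s_i}$ does not tend to $w^*$. So $w^t$ has no limit as $t\to0^+$.

\emph{Step 4: realization of the profile.} We need a field $u$ with $u_\tau=v$ and $\sigma_\tau(u)=-g\lambda$. It then solves~\eqref{TP} with $f=-\operatorname{div}(Ae(u))$ and $h=\sigma_\nn(u)$. In case (a), $g\lambda$ is smooth, so a smooth $u$ with $h=0$ exists.

For the other cases, let $\theta$ be a compactly supported Lipschitz function on $\R$, smooth outside $[0,1]$, with $\theta'=2\cdot\mathbf 1_E$ on $[-2,3]$. Let $\chi$ be a smooth cutoff on $\{x_2\ge0\}$, supported in $Q$ and equal to $1$ near $[0,1]\times\{0\}$.

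In case (b), let $\Theta$ be the Poisson extension of $\theta$, and put $y=3\Theta e_2-x_2\nabla\Theta$. This field belongs to $H^1(\Omega)$, is smooth up to the boundary away from $[0,1]\times\{0\}$, and satisfies $\operatorname{div}e(y)=0$. On $\{x_2=0\}$,
\[
y_\tau=0,\qquad\sigma_\tau(y)=-\theta',\qquad\sigma_\nn(y)=2\partial_2\Theta .
\]
The last function is a multiple of the Hilbert transform of $\theta'$. It belongs to $H^s$ for $0\le s<1/2$, because $\|\mathbf 1_E\|_{H^s}\le C_s\sum_j2^j\ell_j^{1/2-s}<\infty$. Since $\sigma_\tau(\chi y)+\lambda$ is smooth, adding a smooth field to $\chi y$ gives the required $u$, with smooth $f$.

In case (c), let $(\rho_\eps)$ be a standard mollifier and set
\[
\phi=\chi\,x_2\,(\theta*\rho_{x_2})(x_1)\in W^{2,\infty}(\Omega),\qquad
S=\begin{pmatrix}-\partial_{22}\phi&\partial_{12}\phi\\ \partial_{12}\phi&-\partial_{11}\phi\end{pmatrix}.
\]
The field $S$ is bounded and divergence free, and $S\nn=-(\chi\theta)'\tau$ differs from $-\lambda\tau$ by a smooth field. Choose a smooth $u$ with $u_\tau=v$ and $\tau\cdot(e(u)+S)\nn=-\lambda$.

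Add to $u$ a large multiple of $\tilde\chi x_2e_2$, where $\tilde\chi$ is a cutoff supported in $Q$ and equal to $1$ near $\operatorname{supp}\chi$. This preserves both boundary conditions and ensures that $e=e(u)$ satisfies $|e|>6|S|$ on $\operatorname{supp}\chi$. On that set put
\[
A=\mathrm{Id}+\frac{S\otimes e+e\otimes S}{|e|^2}-\frac{(S:e)\,e\otimes e}{|e|^4},
\]
and put $A=\mathrm{Id}$ elsewhere. Then $|A-\mathrm{Id}|\le\frac12$ and $Ae(u)=e(u)+S$. So $\sigma_\tau(u)=-\lambda$, and $f$ and $h$ are smooth.
\end{proof}

\section{Application to optimal control}\label{s3}

Let $d=2$ and assume (i) and (ii) of Definition~\ref{adm}. Fix $f\in L^2(\Omega,\R^2)$, $h\in L^2(\GN)\cap H^{1/2}_{\rm loc}(\Gamma_*)$, and $g_\pm\in L^\infty(\GN)$ with $0<m\le g_-\le g_+$. Write $u(g)$ for $u(f,h,g)$, and similarly for $v$, $\lambda$ and $G$. In terms of the threshold, the box-constrained problem of~\cite[Section~3]{BCJ} is
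\begin{equation}\label{oc}
\min_{g_-\le g\le g_+}\ \tfrac12\|u(g)\|^2+\tfrac\beta2\|g\|_{L^2}^2,\qquad\beta>0 .
\end{equation}
The feasible data form an admissible set.

\subsection{Optimality condition}

Testing~\eqref{EL} with $u$ gives $\frac12\|u(g)\|^2=\max_w(-I_{(f,h,g)}(w))$. This is a convex function of $g$. Its subgradient $-|v(g)|$ depends continuously on $g$, and is therefore its gradient. Hence~\eqref{oc} has a unique solution $\bar g$.

Let $\pi$ be the pointwise projection onto $[g_-,g_+]$. Then $\bar g=\pi\bar y$, where $\bar y=|v(\bar g)|/\beta$ is a zero of
\[
\mathcal F:L^4(\GN)\to L^4(\GN),\qquad\mathcal F(y)=\beta y-|v(\pi y)|.
\]

\subsection{Superlinear convergence of a Newton method}

Let $\mathbf 1_y$ be the indicator function of $\{g_-<y<g_+\}$, and define
\[
B_gk=-\lambda(g)\cdot G(g)(0,0,k),\qquad M_yk=\beta k+B_{\pi y}(\mathbf 1_yk).
\]
Applying $B_g$ amounts to solving a linear elasticity problem with zero tangential displacement a.e. on the stick set of $u(g)$.

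\begin{theorem}
The operators $M_y$ are invertible on $L^4(\GN)$, with uniformly bounded inverses. If $y_0$ is close enough to $\bar y$, the iterates $y_{j+1}=y_j-M_{y_j}^{-1}\mathcal F(y_j)$ converge superlinearly to $\bar y$ in $L^4(\GN)$.
\end{theorem}

\begin{proof}
The operators $B_g:L^2\to L^4$ are uniformly bounded, and $\int kB_gk\ge0$ by~\eqref{cone}. Given $r\in L^4$, the Lax--Milgram theorem on $\mathbf 1_yL^2$ gives a unique $k_0$ with $\beta k_0+\mathbf 1_yB_{\pi y}k_0=\mathbf 1_yr$, and $\beta\|k_0\|_{L^2}\le\|r\|_{L^2}$. The unique solution of $M_yk=r$ is then $k=(r-B_{\pi y}k_0)/\beta$. This proves the first assertion.

Next we show that, for feasible $g\to\bar g$ in $L^2$,
\begin{equation}\label{nd}
\big\||v(g)|-|v(\bar g)|+B_g(g-\bar g)\big\|_{L^4}=o(\|g-\bar g\|_{L^2}).
\end{equation}
It suffices to consider $g_i=\bar g+t_ik_i$ with $\|k_i\|_{L^2}=1$ and $k_i$ weakly convergent. Use the notation of Proposition~\ref{near}, with $z_i=G(g_i)(0,0,k_i)$. After division by $t_i$, the function in~\eqref{nd} is
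\[
\lambda_i\cdot(w_i-z_i)-(|v|-\lambda_i\cdot v)/t_i .
\]
The first term tends to $0$ in $L^4$ by Theorem~\ref{main}(ii). For the second, note that
\[
0\le(|v|-\lambda_i\cdot v)/t_i\le\mathbf 1_{\GR}(\lambda_i-\lambda)\cdot w_i .
\]
This tends to $0$ in $L^4$, because $w_i$ converges in $L^4(\GN)$ and $\lambda_i\to\lambda$ boundedly in measure on $\GR$. So~\eqref{nd} holds.

We also use the standard estimate (compare~\cite{HIK})
\[
\|\pi y-\pi\bar y-\mathbf 1_y(y-\bar y)\|_{L^2}=o(\|y-\bar y\|_{L^4}).
\]
It follows from H\"older's inequality, since the remainder is at most $2|y-\bar y|$ and, at each point, vanishes once $|y-\bar y|$ is small enough. Combining it with~\eqref{nd} gives
\[
\|\mathcal F(y)-M_y(y-\bar y)\|_{L^4}=o(\|y-\bar y\|_{L^4}).
\]
Since $y_{j+1}-\bar y=-M_{y_j}^{-1}\big(\mathcal F(y_j)-M_{y_j}(y_j-\bar y)\big)$, the conclusion follows.
\end{proof}

\appendix
\section{Notions from convex and functional analysis}\label{app}

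\begin{lemma}\label{proj}
Let $C$ be a nonempty closed convex subset of a Hilbert space. If $x_i\wto x$ and $\operatorname{proj}_Cx_i\to y$ strongly, then $y=\operatorname{proj}_Cx$.
\end{lemma}

This follows by passing to the limit in the variational inequality that defines the projection.

\begin{lemma}\label{T}
Every localization $T:H\to H$ is strongly continuous and weakly sequentially continuous, and its range is bounded in $L^\infty$. For each $w\in W_p$ there are localizations $T_j$ with $T_jw\to w$ in $W_p$.
\end{lemma}

\begin{proof}
The map $a\mapsto a(1+|a|^2/k^2)^{-1/2}$ is bounded and $C^1$, with derivative of norm at most one. This gives the first assertions. The truncation of $w$ by this map tends to $w$ in $H$ as $k\to\infty$.

The compact set $\Sigma$ has finite $(d-2)$-dimensional measure, hence zero $H^1(\R^d)$ capacity~\cite[Section~5.1]{AH}. So there are cutoffs $\eta_j$, vanishing near $\Sigma$, that tend to $1$ in $H^1(\Omega)$. A diagonal choice gives $T_jw\to w$ in $H$. Finally $T_jw=\vartheta_jw$ with $0\le\vartheta_j\le1$, so $b_p(T_jw-w)\to0$ by dominated convergence.
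\end{proof}

\begin{lemma}\label{Pi}
(i) Products, positive parts and negative parts preserve weak $H^1(\Omega)$ convergence of uniformly bounded sequences. Positive and negative parts do so without the uniform bound.

(ii) If $a_i\to a$ in $H^1(\Omega,\R^d)$ and $0\le r_i\to0$ in $H^1(\Omega)$, then $\Pi(a_i,r_i)\to0$ in $H^1(\Omega,\R^d)$.
\end{lemma}

\begin{proof}
In (i), the resulting sequences are bounded in $H^1$ and converge in $L^2$. For (ii), we have $|\Pi(a_i,r_i)|\le r_i$ and
\[
|\nabla\Pi(a_i,r_i)|\le|\nabla r_i|+\min(1,r_i/|a_i|)\,|\nabla a_i|,
\]
where the factor is read as $1$ if $a_i=0$. This factor tends to $0$ in measure on $\{a\neq0\}$, and $\nabla a=0$ a.e. on $\{a=0\}$. Dominated convergence concludes the proof.
\end{proof}

The next statement is Mignot's description of tangent cones in Dirichlet spaces~\cite[Lemme~3.2]{M}, applied to $H^{1/2}(\Gamma)$.

\begin{proposition}\label{mig}
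Let $0\le\rho\in H^{1/2}(\Gamma)$. The closure in $H^{1/2}(\Gamma)$ of $\{\phi:\phi\le c\rho\text{ for some }c\ge0\}$ is the set of all $\phi$ with $\phi\le0$ quasi-everywhere on $\{\rho=0\}$.
\end{proposition}

By Korn's inequality, the traction problem for $-\operatorname{div}(Ae(\cdot))+\mathrm{Id}$ is a uniquely solvable elliptic boundary value problem. The calculus of such problems~\cite{BdM} gives the following.

\begin{proposition}\label{NtD}
Let $\Omega'$ be bounded and smooth, with $A$ smooth on $\overline{\Omega'}$. The solution operator of
\[
-\operatorname{div}(Ae(y))+y=\bar f\ \text{ in }\Omega',\qquad Ae(y)\nn=k\ \text{ on }\partial\Omega'
\]
is bounded from $L^2(\Omega')\times H^{1/2}(\partial\Omega')$ to $H^2(\Omega')$. For $\bar f=0$, the map $\mathcal N:k\mapsto y|_{\partial\Omega'}$ is a classical pseudodifferential operator of order $-1$. It is real and symmetric, and $\langle k,\mathcal Nk\rangle\ge c\|k\|_{H^{-1/2}}^2$ for some $c>0$.
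\end{proposition}

\end{document}
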